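# Sharp Linear Regret Bounds for Federated Linear Quadratic Control with Simple Unpenalized Unstable Modes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider two agents with unknown decoupled linear Gaussian dynamics, additive inputs, and a common quadratic cost that ignores some unstable modes. These modes are assumed simple, strictly unstable, and shared by both agents. Every policy, even a centralized one that knows their eigenvalues, has average cost at least an explicit number $\Gamma$ on almost every such system. This number is the minimum, over finitely many Riccati solutions, of a control cost plus a learning cost. It can exceed the optimal cost by any factor. Given the eigenvalues and a small neighborhood of the model, a federated policy with one exchange of estimates attains $\Gamma$ asymptotically. Without the promise that such modes exist, beating the stabilizing solution by a constant forces exponential cost on an exponentially close system. Hence the $\mathcal O(\sqrt T)$ regret of federated certainty equivalence cannot be extended to all semidefinite state costs by any algorithm.**

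## I. Introduction

Teams of robots, vehicles and generators are often asked to agree with one another rather than to reach a fixed point. Their common cost then depends on relative quantities, so its state weight $Q$ is singular. When the dynamics are unknown, the team must learn both how to act and which motions are free of charge.

Wang, Heydaribeni, Koushanfar and Javidi [1] study two dynamically decoupled agents whose actions are added. They propose the algorithm FedCE and state an $\mathcal O(\sqrt T)$ regret bound for $Q\succ0$. Their experiments, however, use rank-one weights, and the last one has an unstable mode that the cost does not see. We ask how far their guarantee can be extended in that direction.

For positive definite costs, $\sqrt T$ is the optimal worst-case order of centralized regret up to logarithms [2]–[5], and it is also attained in some decentralized settings [6]. Recent classifications of minimax regret allow $Q\succeq0$ but require observability [7] or detectability [8] through the cost. Linear regret occurs in [8] when partially observed models are indistinguishable. Singular input weights are treated in [9], with $Q\succ0$. The adaptive controller of [10] dispenses with observability but is built on the stabilizing Riccati solution, which in our setting does not give the optimal cost. To our knowledge, the best cost available to a learner without detectability has not been determined.

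Our starting point is a fact from time series analysis. In explosive autoregressions, least squares converges exponentially fast, yet its contribution to the prediction error does not vanish [11]–[13]. A controller has more options than a forecaster, since it can probe the system, suppress a mode, or let the mode grow from a time of its choice. We show that no combination of these options beats the best fixed choice of growing modes.

Our contributions concern unpenalized modes that are simple, strictly unstable and shared.

- We prove an explicit lower bound $\Gamma$ on the average cost of every policy, at almost every model with such modes (Theorem 1).
- We attain $\Gamma$ with one exchange of estimates, when the eigenvalues of these modes and a small neighborhood of the model are known (Theorem 2).
- In that setting, sublinear regret is possible exactly when the optimal gain vanishes on $\ker Q$ throughout the neighborhood (Corollary 1).
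- When all nearby decoupled models are possible, we find the local minimax regret per step (Theorem 3). It is positive at the unstable example of [1].

Section II reviews the Riccati equation without detectability. Section III states the problem and defines $\Gamma$. Section IV gives the algorithm, Section V proves the bounds, and Section VI evaluates them on examples.

### A. Notation

We write $\top$ for transpose, $*$ for conjugate transpose, and $\|y\|_H^2=y^\top Hy$. A matrix is stable if its spectral radius is below one. Sets of eigenvalues are always closed under conjugation. Families indexed by them are conjugate symmetric, meaning $g_{\bar\lambda}=\overline{g_\lambda}$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ never depend on the horizon, the time, the policy or the sample path.

## II. Preliminaries

### A. Centralized LQ control with a semidefinite state cost

Let $\theta=(A,B)$ be stabilizable, let $Q\succeq0$ and $R\succ0$ be known, and set

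$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad c(t)=\|x(t)\|_Q^2+\|u(t)\|_R^2. \tag{1}$$

Here $x(0)=0\in\mathbb R^n$ and the $w(t)$ are i.i.d. $\mathcal N(0,I)$. A noise covariance $\sigma^2I$ only multiplies the costs below by $\sigma^2$.

A *policy* chooses $u(t)$ as a measurable function of $x(0),\dots,x(t)$ and an independent seed. It may depend on the horizon $T$. Define

$$\bar c_T(\pi,\theta)=\frac1T\,\mathbb E\sum_{t<T}c(t),\qquad J^*(\theta)=\lim_{T\to\infty}\inf_\pi\bar c_T(\pi,\theta).$$

The expected regret is $\mathcal R(\pi,T,\theta)=T\,(\bar c_T(\pi,\theta)-J^*(\theta))$.

The Riccati equation and its gain are

$$P=Q+A^\top PA-K^\top HK,\quad H=R+B^\top PB,\quad K=-H^{-1}B^\top PA. \tag{2}$$

We use two standard facts [14].

**(R1)** The iterates of (2) from $P=0$ increase to the smallest positive semidefinite solution, whose trace is $J^*$. In particular, $J^*$ is lower semicontinuous.

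**(R2)** Suppose that no eigenvector of $A$ in $\ker Q$ has its eigenvalue on the unit circle. Then exactly one symmetric solution makes $A+BK$ stable. It is positive semidefinite and smooth in the data. If $(A,Q)$ is detectable, it is the solution in (R1).

Put $m(t)=Ax(t)+Bu(t)$. For any solution $P\succeq0$, completing the square gives

$$
\begin{aligned}
c(t)={}&\|u(t)-Kx(t)\|_H^2+\|w(t)\|_P^2+2w(t)^\top Pm(t)\\
&+\|x(t)\|_P^2-\|x(t+1)\|_P^2 .
\end{aligned}\tag{3}
$$

### B. Free modes

**Definition 1 (Free Mode):** *A free mode is a nonzero $v\in\mathbb C^n$ with $Qv=0$ and $Av=\lambda v$ for some $|\lambda|\ge1$.*

Fix a set $\Lambda$ of $k\ge1$ numbers of modulus greater than one.

**Assumption 1:** *On the largest $A$-invariant subspace of $\ker Q$, the eigenvalues of $A$ of modulus at least one are exactly the elements of $\Lambda$, each with algebraic multiplicity one.*

Let $v_\lambda$ be the corresponding free modes. For $S\subseteq\Lambda$, let $\mathcal V_S$ be the real part of the span of $\{v_\lambda:\lambda\in S\}$. The system and cost descend to $\mathbb R^n/\mathcal V_S$, where (R2) applies. Pulling back the stabilizing solution gives a solution $(P_S,H_S,K_S)$ of (2). Both $P_S$ and $K_S$ vanish on $\mathcal V_S$, and $A+BK_S$ is stable modulo $\mathcal V_S$. We say that $K_S$ *releases* the modes in $S$. Its average cost is $J_S=\operatorname{tr}P_S$.

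The quotient by $\mathcal V_\Lambda$ is detectable, so $P_\Lambda$ is the solution in (R1). Different sets $S$ give different gains, and hence different solutions. Therefore

$$J_\Lambda=J^*,\qquad J_S>J^*\quad(S\neq\Lambda). \tag{4}$$

The stabilizing solution is $P_\emptyset$.

## III. Problem Statement: Decentralized LQ control with free modes

As in [1], all models have the form

$$A=\operatorname{diag}(A_{11},A_{22}),\qquad B=\operatorname{diag}(B_{11},B_{22}),\qquad u=u_1+u_2 .$$

Agent $i$ observes the block $x_i$ and chooses the full vector $u_i$. Only the sum $u$ is charged. A policy is *federated* if each agent uses only its own observations, its own randomness and exchanged model estimates. Our lower bounds hold for all policies, so additional communication cannot avoid them.

**Assumption 2:** *Every free mode is shared, meaning that both of its blocks are nonzero.*

Thus neither agent can diverge for free alone, but the two can do so together. Common eigenvalues of this kind are the usual internal model in output synchronization [15].

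Let $\mathcal M_\Lambda$ be the set of stabilizable models satisfying Assumptions 1 and 2. Fix $\theta_0\in\mathcal M_\Lambda$ with unit free modes $v^0_\lambda$, and define the real Euclidean spaces

$$\mathcal H_S=\{(g_\lambda)_{\lambda\in S}:\ g_\lambda\in\mathbb C^n,\ Qg_\lambda=0,\ (v_\lambda^0)^*g_\lambda=0\}.$$

Let $\mathcal A$ be the affine space of block-diagonal pairs $(A',B)$ with $A'v_\lambda^0=\lambda v_\lambda^0$ for all $\lambda\in\Lambda$.

**Lemma 1:** *Near $\theta_0$, the set $\mathcal M_\Lambda$ is a smooth manifold with coordinates $((A',B),h)\in\mathcal A\times\mathcal H_\Lambda$. In these coordinates the input matrix is $B$ and the free modes are $v_\lambda=v^0_\lambda+h_\lambda$.*

*Proof:* The $i$th blocks of the $v^0_\lambda$ are eigenvectors of $A_{ii}$ for distinct eigenvalues, so they are linearly independent. Hence there is a real block-diagonal $G(h)$, affine in $h$, with $G(0)=I$ and $G(h)v_\lambda^0=v_\lambda^0+h_\lambda$. Map $((A',B),h)$ to $(G(h)A'G(h)^{-1},B)$. This model has the stated free modes. It lies in $\mathcal M_\Lambda$ locally, because stabilizability, detectability of the quotient, and having nonzero blocks are open conditions.

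Conversely, $y\mapsto((A-\lambda I)y,Qy)$ is injective on $(v^0_\lambda)^\perp$ at $\theta_0$, and therefore nearby. A nearby model in $\mathcal M_\Lambda$ thus has a unique free mode of the form $v_\lambda^0+h_\lambda$ for each $\lambda$. The vector $h_\lambda$ solves a linear system of full column rank, so it is given by a smooth function of $A$. Setting $A'=G(h)^{-1}AG(h)$ gives a smooth inverse. ∎

"Almost every" refers to Lebesgue measure in these coordinates. A *cell* $\Theta$ is a sufficiently small closed coordinate ball around $\theta_0$. All estimates are uniform on the cell.

For $S\subseteq\Lambda$, define $D:\mathcal H_S\to\mathcal H_S$ and $M,N:\mathcal H_S\to\mathbb R^n$ by

$$(Dg)_\lambda=\lambda g_\lambda,\qquad Mg=\sum_{\lambda\in S}(\lambda I-A)g_\lambda,\qquad Ng=\sum_{\lambda\in S}g_\lambda .$$

Let

$$W_S=\sum_{j\ge1}(MD^{-j})^\top MD^{-j},\quad\text{so that}\quad W_S=D^{-\top}(W_S+M^\top M)D^{-1}. \tag{5}$$

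**Definition 2 (Learning Cost and Adaptive Cost):**

$$L_S=\operatorname{tr}\big(H_SK_SN\,W_S^{-1}N^\top K_S^\top\big),\qquad \Gamma(\theta)=\min_{S\subseteq\Lambda}\,(J_S+L_S). \tag{6}$$

*We set $L_S=0$ when $\mathcal H_S=\{0\}$, and in particular when $S=\emptyset$.*

**Lemma 2:** *The first $k$ terms of the series (5) have a positive definite sum. The functions $J_S$ and $L_S$ are smooth and do not depend on the choice of $\theta_0$. Moreover $J^*\le\Gamma\le J_\emptyset$, and $\Gamma=J^*$ if and only if $K_\Lambda$ vanishes on $\ker Q$.*

*Proof:* Suppose that $MD^{-j}g=0$ for $1\le j\le k$. Inverting a Vandermonde matrix gives $(\lambda I-A)g_\lambda=0$ for each $\lambda$. So $g_\lambda$ is a multiple of $v_\lambda$, and orthogonality to $v^0_\lambda$ forces $g_\lambda=0$. Smoothness now follows from (R2) and (5).

The maps $D$, $M$ and $K_SN$ are well defined when each $g_\lambda$ is taken modulo $v_\lambda$. The choice of $\theta_0$ only selects representatives, which does not change the trace in (6).

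Finally, (4) shows that $\Gamma=J^*$ exactly when $L_\Lambda=0$, that is, when $K_\Lambda N=0$. For $S=\Lambda$, the range of $N$ and $\mathcal V_\Lambda$ together span $\ker Q$. ∎

## IV. Adaptive Algorithm with Free Modes

The algorithm is given $\Lambda$ and a cell $\Theta$ containing the true model. We call it FedBR, for federated bias rejection. It rests on three ideas.

**Key Idea 1, Selective Release:** Releasing modes saves control effort but magnifies errors in their estimated directions. The agents select the set $S$ that minimizes the estimated total in (6).

**Key Idea 2, Model Error as a Bias:** An error in $v_\lambda$ acts as a measurement bias in $\ker Q$ that grows like $\lambda^t$. The controller estimates this bias and subtracts it. The filter is a steady-state bias estimator in the sense of [16], and it blocks the released modes as a washout filter blocks an unknown equilibrium [17].

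**Key Idea 3, Superposition:** Lemma 1 of [1] splits a static gain across the additive channel. A linear controller with memory splits in the same way, with each agent running a copy on its own state.

### A. FedBR Algorithm

Choose gains $K_i^0$ that stabilize the two blocks of $\theta_0$. They stabilize these blocks uniformly on a small cell. Write $\tilde x_1=(x_1,0)$ and $\tilde x_2=(0,x_2)$. Hats denote quantities computed at the estimate $\hat\theta$.

**Algorithm 1** FedBR, with warm-up length $\tau$

1. **Warm-up.** For $t<\tau$, agent $i$ applies $K_i^0x_i(t)+\eta_i(t)$ to its own input block and zero to the other. The $\eta_i(t)$ are independent standard Gaussian vectors.
2. **Exchange.** Each agent estimates its block by least squares and sends the result. Both take the same nearest point $\hat\theta\in\Theta$ and the same minimizer $S$ of $\hat J_S+\hat L_S$.
3. **Control.** For $t\ge\tau$, starting from $\xi_i(\tau)=0\in\mathcal H_S$, agent $i$ runs

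$$
\begin{aligned}
u_i(t)&=\hat K_S\big(\tilde x_i(t)-N\hat W_S^{-1}\xi_i(t)\big),\\
\xi_i(t+1)&=D^{-\top}\Big(\xi_i(t)+\hat M^\top\big[\tilde x_i(t+1)-\hat A\tilde x_i(t)-\hat Bu_i(t)\big]\Big).
\end{aligned}\tag{7}
$$

By linearity, $x$, $u$ and $\xi=\xi_1+\xi_2$ obey (7) without subscripts. The individual actions may grow exponentially and cancel in the sum. The same happens with the known-model gain $K_\Lambda$.

## V. Regret Analysis

### A. The lower bound

We first describe all trajectories of moderate cost. Let

$$\mathcal E_t=\sum_{s<t}\big(c(s)+\|w(s)\|^2\big),\qquad\text{so that}\qquad \mathbb E\,\mathcal E_T=T(\bar c_T+n).$$

**Lemma 3:** *For every $\theta\in\Theta$, every $t$, and all input and noise sequences, there are numbers $z_\lambda$ such that*

$$x(s)=\sum_{\lambda\in\Lambda}\lambda^{s-t}z_\lambda v_\lambda+r(s)\quad(0\le s\le t),\qquad \sum_{s\le t}\|r(s)\|^2=\mathcal O(\mathcal E_t). \tag{8}$$

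*Proof:* Write $x(s)=\sum_\lambda Z_\lambda(s)v_\lambda+y(s)$ with $y(s)\in\mathcal V_\Lambda(\theta_0)^\perp$. Then $y$ is the state of the detectable quotient, whose matrix we call $\bar A$, and $Q^{1/2}y=Q^{1/2}x$. Choose $X$ so that $\bar A-XQ^{1/2}$ is uniformly stable on the cell. We have

$$y(s+1)=(\bar A-XQ^{1/2})y(s)+\mathcal O\big(\|x(s)\|_Q+\|u(s)\|+\|w(s)\|\big).$$

Since $R\succ0$, Young's convolution inequality gives $\sum_{s\le t}\|y(s)\|^2=\mathcal O(\mathcal E_t)$.

Next, $Z_\lambda(s+1)=\lambda Z_\lambda(s)+e_\lambda(s)$, where $e_\lambda(s)$ is a bounded linear function of $(y,u,w)(s)$. Put $z_\lambda=Z_\lambda(t)$ and solve backward:

$$Z_\lambda(s)=\lambda^{s-t}z_\lambda-\sum_{j=s}^{t-1}\lambda^{s-j-1}e_\lambda(j).$$

As $|\lambda|>1$, Young's inequality bounds the squared $\ell^2$ norm of the last term by $\mathcal O(\mathcal E_t)$. ∎

The large modes can be recognized without knowing $\theta$. Let $p_{\lambda,j}$ solve $\sum_{j=0}^{k-1}p_{\lambda,j}\mu^{-j}=\mathbf 1\{\mu=\lambda\}$ for all $\mu\in\Lambda$. By (8),

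$$a_\lambda(s):=\sum_{j=0}^{k-1}p_{\lambda,j}\,x(s-j)=\lambda^{s-t}z_\lambda v_\lambda+\mathcal O(\sqrt{\mathcal E_t})\qquad(k\le s\le t). \tag{9}$$

**Definition 3 (Released Set):** *Let $S(s)=\{\lambda:\|a_\lambda(s)\|\ge T^7\}$ for $s\ge k$, and $S(s)=\emptyset$ for $s<k$. A time $s\ge k$ is clear if $\|a_\lambda(s)\|\le T^2$ for all $\lambda\notin S(s)$.*

Apply (8) with $t=T$ and write $\zeta_\lambda(s)=\lambda^{s-T}z_\lambda$. Each $|\zeta_\lambda(s)|$ spends $\mathcal O(\log T)$ steps in $[1,T^8]$. So if $\mathcal E_T\le T^2$ and $T$ is large, then for all but $\mathcal O(\log T)$ times $s\le T$,

$$s\text{ is clear}\quad\text{and}\quad S(s)=\{\lambda:|\zeta_\lambda(s)|\ge1\}. \tag{10}$$

For a fixed truncation level $b>0$, define

$$\ell(t)=J_{S(t)}+\min\big\{b,\ \|u(t)-K_{S(t)}x(t)\|^2_{H_{S(t)}}\big\},\qquad Y_T=\frac1T\sum_{t<T}\ell(t).$$

The Riccati quantities here are those of the true model. Note that $0\le Y_T\le\bar Y:=b+\max_{S,\Theta}J_S$. The next lemma shows that a policy really pays $Y_T$.

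**Lemma 4:** *Fix $b$ and $\gamma$. Uniformly over $\theta\in\Theta$ and policies with $\bar c_T(\pi,\theta)\le\gamma$,*

$$\mathbb EY_T\le\bar c_T(\pi,\theta)+o(1).$$

*Proof:* With probability $1-o(1)$ we have $\mathcal E_T\le T^{5/4}$ and, for all $S$ and all $0\le s<s'\le T$,

$$\sum_{t=s}^{s'-1}\big(\|w(t)\|^2_{P_S}-J_S\big)\ge-T^{3/4}, \tag{11}$$

$$\sum_{t=s}^{s'-1}w(t)^\top P_Sm(t)\ge-\frac1{2\sqrt T}\sum_{t=s}^{s'-1}\|P_Sm(t)\|^2-T^{3/4}. \tag{12}$$

The energy bound follows from Markov's inequality, and (11) from Kolmogorov's maximal inequality. For (12), the variable

$$\exp\Big(-T^{-1/2}\sum w(t)^\top P_Sm(t)-\frac1{2T}\sum\|P_Sm(t)\|^2\Big)$$

has mean one for each fixed $(S,s,s')$. So each of the $\mathcal O(T^2)$ inequalities fails with probability at most $e^{-T^{1/4}}$.

Fix a path with these properties. The set $\{\lambda:|\zeta_\lambda(t)|\ge1\}$ increases with $t$, so it has at most $k+1$ intervals of constancy in $\{0,\dots,T\}$. Discard those shorter than $2\sqrt T$. On a remaining interval, with value $S$, the decomposition (8) gives

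$$\|P_Sx(t)\|^2+\|x(t)\|_{P_S}^2=\mathcal O(1+\|r(t)\|^2).$$

Let $s$ be the first time of the interval. Among its last $\lceil\sqrt T\rceil$ times, choose $s'$ with $\|r(s')\|^2=\mathcal O(T^{3/4})$. Since $m(t)=x(t+1)-w(t)$, we also have $\sum_{t=s}^{s'-1}\|P_Sm(t)\|^2=\mathcal O(T^{5/4})$. Summing (3) and using (11) and (12) yields

$$\sum_{t=s}^{s'-1}c(t)\ge\sum_{t=s}^{s'-1}\big(J_S+\|u(t)-K_Sx(t)\|_{H_S}^2\big)-\mathcal O(T^{3/4}).$$

Only $\mathcal O(\sqrt T)$ times are omitted from these sums or violate (10), and each has $\ell(t)\le\bar Y$. As $c(t)\ge0$, we obtain $\sum_{t<T}c(t)\ge TY_T-\mathcal O(T^{3/4})$. The excluded paths contribute $o(1)$ to $\mathbb EY_T$. ∎

We now bound $Y_T$ from below when the directions of the free modes are random.

**Lemma 5:** *For every $\varepsilon>0$ there is a level $b$ with the following property. Fix the coordinate $(A',B)$, and draw $h$ uniformly from a ball $\mathcal B\subset\mathcal H_\Lambda$ whose models lie in $\Theta$. Suppose that $\Gamma\ge\gamma\ge\varepsilon$ on these models. Then, uniformly over policies,*

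$$\mathbb EY_T\ge(\gamma-\varepsilon)\,\mathbb P(\mathcal E_T\le T^2)-o(1).$$

*Proof:* Let $\mathcal G_t$ be the event that $t$ is clear, $\mathcal E_t\le T^2$, and $h$ is at distance at least $1/T$ from the boundary of $\mathcal B$. By (10),

$$\frac1T\sum_{t<T}\mathbb P(\mathcal G_t)\ge\mathbb P(\mathcal E_T\le T^2)-o(1).$$

It therefore suffices to show, for large $T$ and all $t<T$, that

$$\mathbb E\,\ell(t)\ge(\gamma-\varepsilon)\,\mathbb P(\mathcal G_t). \tag{13}$$

Condition on the seed and on $x(0),\dots,x(t)$. This fixes $u(0),\dots,u(t)$ and $S=S(t)$. Condition also on $h_\mu$ for $\mu\notin S$. We prove (13) under this conditioning. If $\mathcal H_S=\{0\}$, then $\ell(t)\ge J_S\ge\gamma$ and we are done. Otherwise the remaining coordinates of $h$ have density proportional to

$$\mathbf 1_{\mathcal B}(h)\exp\Big(-\frac12\sum_{s<t}\|w^h(s)\|^2\Big),\qquad w^h(s)=x(s+1)-A(h)x(s)-Bu(s).$$

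The event $\mathcal G_t$ is now a set of values of $h$. We may assume that it contains a point $h^\circ$. Below, quantities without an argument are evaluated at $h^\circ$, including the decomposition (8). By (9),

$$|z_\lambda|=\Omega(T^7)\ \ (\lambda\in S),\qquad |z_\mu|=\mathcal O(T^2)\ \ (\mu\notin S).$$

Make the affine change of variables $g_\lambda=z_\lambda(h_\lambda-h_\lambda^\circ)$ on $\mathcal H_S$, and let $\mathcal D=\{\|g\|\le T^2\}$. On $\mathcal D$ we have $\|h-h^\circ\|=\mathcal O(T^{-5})$, so $h\in\mathcal B$.

*Step 1: $\mathcal G_t\subseteq\mathcal D$.* Let $h\in\mathcal G_t$ have amplitudes $z_\lambda'$ in (8). The vector $a_\lambda(t)$ depends only on the data, so (9) gives $z_\lambda v_\lambda-z'_\lambda v_\lambda(h)=\mathcal O(T)$. Taking the inner product with $v_\lambda^0$ gives $z_\lambda-z_\lambda'=\mathcal O(T)$. Hence $g_\lambda=z_\lambda(v_\lambda(h)-v_\lambda)=\mathcal O(T)$.

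*Step 2: the posterior on $\mathcal D$ is nearly Gaussian.* Let $\Delta=A(h)-A$, which is $\mathcal O(T^{-5})$ on $\mathcal D$. The eigenvector equations of the two models give

$$\Delta v_\mu=0\ \ (\mu\notin S),\qquad z_\lambda\Delta v_\lambda=(\lambda I-A-\Delta)g_\lambda\ \ (\lambda\in S).$$

Substituting (8) into $w^h(s)=w^{h^\circ}(s)-\Delta x(s)$, we find

$$w^h(s)=w^{h^\circ}(s)-MD^{s-t}g+e(s),\qquad \Big(\sum_{s<t}\|e(s)\|^2\Big)^{1/2}=\mathcal O(T^{-3}).$$

The first two terms have $\ell^2$ norm $\mathcal O(T^2)$. Dropping $e$ therefore changes the log density by $\mathcal O(1/T)$.

What remains is a Gaussian density whose precision is the sum of the first $t$ terms of (5). This precision is at most $W_S$. It is uniformly positive definite by Lemma 2, since $t\ge k$. The mean is $\mathcal O(T)$, so the Gaussian gives mass $1-o(1)$ to $\mathcal D$. Thus the posterior conditioned on $\mathcal D$ is within $o(1)$, in total variation, of a Gaussian with covariance at least $W_S^{-1}$.

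*Step 3: the target action is uncertain.* Put $y=\sum_{\mu\notin S}z_\mu v_\mu+r(t)$, so that $\|y\|=\mathcal O(T^2)$. The gain $K_S(h)$ annihilates $z_\lambda v_\lambda+g_\lambda$ for $\lambda\in S$. Hence, on $\mathcal D$,

$$K_S(h)x(t)=K_S(h)(y-Ng)=K_Sy-K_SNg+\mathcal O(T^{-3}).$$

Also $J_S(h)=J_S+o(1)$ and $H_S(h)\succeq(1-o(1))H_S$.

Anderson's inequality [18] states that translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set. The Gaussian of Step 2 is the sum of $g_0\sim\mathcal N(0,W_S^{-1})$ and an independent vector, and $u(t)-K_Sy$ is fixed. Since the truncated loss is bounded and Lipschitz, it follows that

$$\mathbb E[\ell(t)\mid\mathcal D]\ge J_S+\mathbb E\min\{b,\|K_SNg_0\|^2_{H_S}\}-o(1).$$

Without truncation, the last expectation is $L_S$. Fourth moments are bounded on $\Theta$, so some $b$ depending only on $\varepsilon$ and $\Theta$ makes it at least $L_S-\varepsilon/2$. Then $\mathbb E[\ell(t)\mid\mathcal D]\ge\gamma-\varepsilon$ for large $T$. Step 1 and $\ell(t)\ge0$ give (13). ∎

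**Theorem 1 (Lower Bound):** *Let $T_j\to\infty$ and let $\pi_j$ be arbitrary policies. For almost every $\theta\in\mathcal M_\Lambda$,*

$$\limsup_{j\to\infty}\ \bar c_{T_j}(\pi_j,\theta)\ge\Gamma(\theta).$$

*In particular, every fixed policy has infinite-horizon average cost at least $\Gamma$ almost everywhere on $\mathcal M_\Lambda$.*

*Proof:* Suppose not. Countably many cells cover $\mathcal M_\Lambda$. So there are a cell $\Theta$, rationals $\gamma\ge0$ and $\varepsilon>0$, and an index $j_0$ such that

$$\mathcal X=\{\theta\in\Theta:\ \Gamma(\theta)>\gamma+2\varepsilon,\ \ \bar c_{T_j}(\pi_j,\theta)\le\gamma\text{ for all }j\ge j_0\}$$

has positive measure. Take $b$ from Lemma 5.

By Fubini's theorem, some slice of $\mathcal X$ with $(A',B)$ fixed has positive measure in $h$. The Lebesgue density theorem and the continuity of $\Gamma$ give a ball $\mathcal B$ in that slice of $\Theta$ on which $\Gamma\ge\gamma+2\varepsilon$, and in which the fraction $p$ occupied by $\mathcal X$ satisfies $p\varepsilon>(1-p)\bar Y$. If $\mathcal H_\Lambda=\{0\}$, the ball is a point and $p=1$.

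Draw $h$ uniformly from $\mathcal B$. Lemma 4 gives

$$\mathbb EY_{T_j}\le p\gamma+(1-p)\bar Y+o(1).$$

Markov's inequality gives $\mathbb P(\mathcal E_{T_j}\le T_j^2)\ge p-o(1)$. Lemma 5 then gives $\mathbb EY_{T_j}\ge p(\gamma+\varepsilon)-o(1)$, a contradiction. ∎

### B. The matching upper bound

**Theorem 2 (Cost of FedBR):** *For every $\theta_0\in\mathcal M_\Lambda$ and every sufficiently small cell $\Theta$ around it, uniformly over $\theta\in\Theta$ and $T,\tau\ge1$,*

$$T\,\bar c_T(\mathrm{FedBR},\theta)\le T\,\Gamma(\theta)+\mathcal O(\tau+T/\sqrt\tau).$$

*If the minimizer in (6) is unique at $\theta_0$, the remainder is $\mathcal O(\tau+T/\tau)$, which is $\mathcal O(\sqrt T)$ for $\tau=\lceil\sqrt T\rceil$.*

*Proof: Estimation.* During warm-up, agent $i$'s regressor $\phi_i$, consisting of its state and its own input block, is a uniformly stable Gaussian process. Its covariance is uniformly positive definite for $t\ge1$. The entries of its empirical covariance have variance $\mathcal O(1/\tau)$. By Chebyshev's inequality, that matrix is uniformly positive definite outside an event of probability $\mathcal O(1/\tau)$.

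Off this event, the least squares error is $\mathcal O(\|\tau^{-1}\sum_{t<\tau}w_i(t)\phi_i(t)^\top\|)$. This martingale average has second moment $\mathcal O(1/\tau)$. Passing to a nearest point of $\Theta$ at most doubles the error and makes it bounded. Thus

$$\mathbb E\|\hat\theta-\theta\|^2=\mathcal O(1/\tau). \tag{14}$$

The warm-up costs $\mathcal O(\tau)$, and $\mathbb E\|x(\tau)\|^2=\mathcal O(1)$.

*The true modes remain free.* Fix $\theta$, $\hat\theta$ and $S$, and consider the noiseless closed loop in $(x,\xi)$. For amplitudes $(z_\lambda)_{\lambda\in S}$, set

$$g_\lambda=z_\lambda(v_\lambda-\hat v_\lambda),\qquad x=\sum_{\lambda\in S}z_\lambda v_\lambda,\qquad \xi=\hat W_Sg. \tag{15}$$

Then $Qx=0$ and $u=\hat K_S\sum z_\lambda\hat v_\lambda=0$. The next state is $\sum\lambda z_\lambda v_\lambda$, so the bracket in (7) equals $\hat Mg$. By (5), the next filter state is

$$D^{-\top}(\hat W_S+\hat M^\top\hat M)g=\hat W_SDg.$$

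Hence the vectors (15) form an invariant subspace on which the cost vanishes. This holds exactly, whatever the estimation error.

*Average cost.* The subspace (15) has constant dimension and depends smoothly on $(\theta,\hat\theta)$. At $\hat\theta=\theta$ it equals $\mathcal V_S\times\{0\}$, and the closed loop is block triangular with diagonal blocks $A+BK_S$ and $D^{-\top}$. So the closed loop modulo this subspace is stable at $(\theta_0,\theta_0)$, and uniformly stable on $\Theta\times\Theta$.

The Lyapunov equation of the quotient defines a smooth average cost $F_S(\theta,\hat\theta)$. It also bounds the conditional expected cost of the control phase by $TF_S(\theta,\hat\theta)+\mathcal O(\|x(\tau)\|^2)$.

When $\hat\theta=\theta$, the bracket in (7) is $w(t)$. By (5), $\xi$ then has stationary covariance $W_S$. Since $u-K_Sx=-K_SNW_S^{-1}\xi$, identity (3) gives

$$F_S(\theta,\theta)=J_S(\theta)+L_S(\theta).$$

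For the selected set, $F_S(\hat\theta,\hat\theta)=\Gamma(\hat\theta)$. Both $F_S$ and $\Gamma$ are Lipschitz, so $F_S(\theta,\hat\theta)\le\Gamma(\theta)+\mathcal O(\|\hat\theta-\theta\|)$. With (14), this proves the first bound.

*Unique minimizer.* In this case one set $S$ is selected throughout a small cell. For fixed $\hat\theta$, running (7) from time zero is a policy with average cost $F_S(\cdot,\hat\theta)$ on $\Theta$. Theorem 1 and continuity give $F_S(\theta,\hat\theta)\ge\Gamma(\theta)=F_S(\theta,\theta)$ for all $\theta,\hat\theta\in\Theta$. The gradient in $\hat\theta$ therefore vanishes on the diagonal. Taylor's theorem gives $F_S(\theta,\hat\theta)\le\Gamma(\theta)+\mathcal O(\|\hat\theta-\theta\|^2)$, and (14) completes the proof. ∎

**Corollary 1:** *On every sufficiently small cell $\Theta\subset\mathcal M_\Lambda$,*

$$\lim_{T\to\infty}\frac1T\inf_\pi\sup_{\theta\in\Theta}\mathcal R(\pi,T,\theta)=\max_{\theta\in\Theta}\big(\Gamma(\theta)-J^*(\theta)\big),$$

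*for centralized and federated policies alike. The limit is zero if and only if $K_\Lambda(\theta)$ vanishes on $\ker Q$ for all $\theta\in\Theta$. In that case FedBR with $\tau=\lceil\sqrt T\rceil$ has regret $\mathcal O(\sqrt T)$.*

*Proof:* For the lower bound, apply Theorem 1 to nearly minimax policies along a subsequence attaining the lower limit, and use the continuity of $\Gamma-J^*$ on $\Theta$. Theorem 2 gives the upper bound, and Lemma 2 gives the criterion. When $\Gamma=J^*$, the minimizer $S=\Lambda$ is unique by (4). ∎

### C. Without a promise that free modes exist

The agents of [1] are not told that the model lies in $\mathcal M_\Lambda$. If every nearby decoupled model is possible, no mode can be released safely.

**Theorem 3 (Exponential Penalty):** *Let $\theta_0\in\mathcal M_\Lambda$ and $\varepsilon>0$. There is $\kappa>0$ such that the following holds for all large $T$. If $\theta_T$ is obtained from $\theta_0$ by adding $e^{-2\kappa T}I$ to $A_{11}$, then every policy satisfies*

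$$\bar c_T(\pi,\theta_0)\le J_\emptyset(\theta_0)-\varepsilon\quad\Longrightarrow\quad\bar c_T(\pi,\theta_T)\ge e^{\kappa T}. \tag{16}$$

*Consequently, with the supremum taken over block-diagonal models,*

$$\lim_{r\downarrow0}\ \liminf_{T\to\infty}\frac1T\inf_\pi\sup_{\|\theta-\theta_0\|\le r}\mathcal R(\pi,T,\theta)=J_\emptyset(\theta_0)-J^*(\theta_0)>0. \tag{17}$$

*The same holds with $\limsup$, and a fixed gain attains this value without communication.*

*Proof:* Unmarked quantities refer to $\theta_0$, and we may assume $\varepsilon\le J_\emptyset$. Let $U$ be the spectral projection of $A_{11}$ for its eigenvalues of modulus greater than one. Choose $\rho>1$ below all these moduli, and put

$$\alpha=\frac{\varepsilon}{8J_\emptyset},\qquad\kappa=\frac{\alpha\log\rho}{2n^2},\qquad\delta=e^{-2\kappa T}.$$

Fix a policy satisfying the hypothesis of (16).

*Step 1: under $\theta_0$, the state becomes large early.* Let $f$ be the fraction of times $t<T$ with $S(t)\ne\emptyset$. Since $Y_T\ge(1-f)J_\emptyset$, Lemma 4 gives $\mathbb Ef\ge4\alpha$ for large $T$. So $\mathbb P(f\ge2\alpha)\ge2\alpha$. With probability at least $\alpha$, we have both $f\ge2\alpha$ and $\mathcal E_T\le T^2$.

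On this event, $S(t_0)\neq\emptyset$ for some $t_0\le(1-2\alpha)T$. By (8) and (9), $\|x(t_0+\lfloor\alpha T\rfloor)\|\ge\rho^{\alpha T}$. Let $\sigma$ be the first time that $\|x(t)\|\ge e^{\kappa T}$. The first blocks of the $v_\lambda$ are linearly independent and fixed by $U$. Hence (8) shows that, for a constant $c_0>0$, the event

$$\mathcal F=\{\sigma\le(1-\alpha)T,\ \ \|Ux_1(\sigma)\|\ge c_0e^{\kappa T}\}$$

has probability at least $\alpha$.

*Step 2: the same happens under $\theta_T$.* Consider the seed and the trajectory stopped at $\min(\sigma,T)$, which determine $\mathcal F$. By the chain rule, the Kullback–Leibler divergence between their laws under the two models is at most $\frac12T\delta^2e^{2\kappa T}=o(1)$. By Pinsker's inequality, $\mathcal F$ has probability at least $\alpha/2$ under $\theta_T$.

*Step 3: under $\theta_T$, this event is expensive.* Write $Q^{1/2}x=C_1x_1+C_2x_2$, $\tilde A=A_{11}+\delta I$ and $t=T-2n$. The dynamics and the definition of $\mathcal E_T$ give

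$$C_1\tilde A^jx_1(t)+C_2A_{22}^jx_2(t)=\mathcal O(\sqrt{\mathcal E_T})\qquad(0\le j<2n).$$

Let $\chi$ be the characteristic polynomial of $A_{22}$. The Cayley–Hamilton theorem eliminates $x_2(t)$. Expanding $A_{11}^j=(\tilde A-\delta I)^j$ then yields

$$C_1A_{11}^j\,\chi(\tilde A)x_1(t)=\mathcal O(\sqrt{\mathcal E_T})\qquad(0\le j<n).$$

The common kernel of these matrices $C_1A_{11}^j$ is $A_{11}$-invariant. By Assumption 2 it carries only stable eigenvalues, so it lies in $\ker U$. Therefore $U\chi(\tilde A)x_1(t)=\mathcal O(\sqrt{\mathcal E_T})$.

The matrix $\chi(\tilde A)$ commutes with $U$. Its determinant is a monic polynomial in $\delta$ of degree at most $n^2$, so its inverse has norm $\mathcal O(\delta^{-n^2})=\mathcal O(\rho^{\alpha T})$. Thus $\|Ux_1(t)\|=\mathcal O(\rho^{\alpha T}\sqrt{\mathcal E_T})$.

On the range of $U$, the matrix $\tilde A^{-j}$ has norm $\mathcal O(\rho^{-j})$, uniformly for small $\delta$. Solving backward from $t$, as in Lemma 3, gives

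$$\|Ux_1(s)\|=\mathcal O(\sqrt{\mathcal E_T})\qquad\text{for all }s\le(1-\alpha)T.$$

So $\mathcal E_T=\Omega(e^{2\kappa T})$ on $\mathcal F$. Since $\mathbb E\mathcal E_T=T(\bar c_T+n)$, this proves (16).

Finally, the fixed gain $K_\emptyset(\theta_0)$ splits across the additive channel and stabilizes all nearby models. Its average cost tends to $J_\emptyset(\theta_0)$ as $r\downarrow0$. Together with the lower semicontinuity of $J^*$, this gives the upper bound in (17). It also shows that $J^*(\theta_T)$ is bounded, so (16) gives the lower bound. ∎

We have not treated repeated free eigenvalues or free modes on the unit circle. If free modes are promised but their eigenvalues are unknown, Theorem 1 still applies, but we do not claim that it is tight.

## VI. Numerical Examples

All values below come from closed forms with unit noise variance.

**The unstable example of [1].** Take $A=1.05I$, as in Figure 4 of [1], with the other matrices from its equation (24):

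$$B=R=I,\qquad Q=0.05\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

The vector $(1,-1)$ is a shared free mode. Sum and difference coordinates decouple the problem and give $J^*\approx0.4333$ and $J_\emptyset=J^*+1.05^2-1$. By Theorem 3, the minimax regret on any small neighborhood is at least $(0.1025-o(1))T$, about $24\%$ of the optimal total cost.

If the agents are promised that $A_{11}=A_{22}=1.05$, then $\ker Q=\mathcal V_\Lambda$, and Corollary 1 restores $\mathcal O(\sqrt T)$ regret locally. Our lower bound does not conflict with the theorem of [1], which assumes $Q\succ0$, or with a simulation that measures regret from $J_\emptyset$.

**An example where the promise is not enough.** Give agent $i$ the state $(y_i,p_i)$ and one scalar input $u^{(i)}$, with

$$A_{ii}=\begin{bmatrix}\lambda&0\\ \alpha&0\end{bmatrix},\quad B_{11}=\begin{bmatrix}1\\0\end{bmatrix},\quad B_{22}=\begin{bmatrix}\beta\\0\end{bmatrix},\quad c=q(p_1-p_2)^2+\|u\|^2,$$

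where $\lambda>1$ and $\alpha,\beta,q>0$. The model lies in $\mathcal M_{\{\lambda\}}$, with free mode $(\lambda,\alpha,\lambda,\alpha)$.

Use the coordinates $y_\pm=(y_1\pm y_2)/\sqrt2$ and $p_\pm=(p_1\pm p_2)/\sqrt2$. Let $\nu=(1+\beta^2)/2$, and let $\omega>0$ solve

$$\omega=2q\alpha^2+\frac{\lambda^2\omega}{1+\nu\omega}.$$

Substitution in (2) gives

$$\|x\|^2_{P_\Lambda}=\omega y_-^2+2qp_-^2,\qquad\|K_\Lambda x\|^2_{H_\Lambda}=\frac{\lambda^2\nu\omega^2}{1+\nu\omega}\,y_-^2 .$$

The space $\mathcal H_\Lambda$ is spanned by the unit vector along $y_-$ and one vector in the $(y_+,p_+)$ plane. The map $M$ sends the first to $-\alpha$ times the unit vector along $p_-$, and keeps the second in that plane. So $W_\Lambda$ is diagonal, with entry $\alpha^2/(\lambda^2-1)$ along $y_-$. Hence

$$J^*=\omega+2q,\qquad L_\Lambda=\frac{\lambda^2-1}{\alpha^2}\cdot\frac{\lambda^2\nu\omega^2}{1+\nu\omega}>0 .$$

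For $\beta=1$ we also have $J_\emptyset=J^*+\lambda^2-1$. With $\lambda=1.05$ and $\alpha=\beta=1$, both choices in (6) occur.

| $q$ | Known model, $J^*$ | Release, $J^*+L_\Lambda$ | Stabilize, $J_\emptyset$ | Best learner, $\Gamma$ |
|---|---|---|---|---|
| 0.05 | 0.533 | 0.548 | 0.636 | 0.548 |
| 1 | 4.813 | 5.048 | 4.916 | 4.916 |

In the first row, the best adaptive cost lies strictly between the costs of the two Riccati solutions. In the second, the best learner stabilizes a mode that an informed controller would ignore.

Finally, fix $\lambda$ and $q$ and let $\alpha,\beta\to0$. Then $\omega\to2(\lambda^2-1)$, so $J^*$ stays bounded while $L_\Lambda\to\infty$. Apply (3) to the scalar state $y_2$, with zero state weight and $P=(\lambda^2-1)/\beta^2$. It shows that every stabilizing gain spends at least $(\lambda^2-1)/\beta^2$ per step on $u^{(2)}$, so $J_\emptyset\to\infty$ as well. The ratio $\Gamma/J^*$ is therefore unbounded, already with two states and one input per agent.
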